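\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,total={6.5in,8.7in}]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Identification and optimal estimation of joint models from event-time measurements alone, with an unspecified longitudinal process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
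In some medical and financial databases a longitudinal covariate is recorded only at the event time, so that nothing is measured on the subjects still at risk. We determine when such data identify the hazard if the law of the covariate process is unspecified. We assume only moment bounds and dynamics that are smooth in time, in a sense that covers mixed models with any number of random effects, diffusions and counting processes. The relative risk is then nonparametrically identified wherever the baseline hazard is rougher than the dynamics. For bounded models this condition is also necessary: without it, every relative risk fits the data. If the paths have $r$ derivatives and the $p$th derivative of the baseline jumps at a known time, the minimax rate for the Cox coefficient is $n^{-(r-1-p)/(2r+1)}$. For a marker with random intercept and slope of unknown law, all parameters are identified and the Cox coefficient is root-$n$ estimable, for every baseline outside a set of finite dimension. Neither estimator uses simulation.
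\end{abstract}

\section{Introduction}

A joint model links an event time $T$ to a $d$-dimensional longitudinal process $Z$ through the conditional hazard
\begin{equation}\label{model}
\lambda(t,Z_t)=\lambda_0(t)\,k(t,Z_t).
\end{equation}
Here $\lambda_0$ is an unspecified baseline hazard and $k$ is the relative risk, usually of the Cox form $\exp(b^\top z)$.

Methods for \eqref{model} differ mainly in what they assume about $Z$. If its path is observed, partial likelihood applies and $Z$ needs no model \citep{cox,ag}. If it is observed intermittently, the usual specification is the linear mixed model
\begin{equation}\label{lmm}
Z_t=\alpha^\top x(t)+\xi^\top y(t),
\end{equation}
with known functions $x,y$ and random effects $\xi$. Likelihood methods take $\xi$ to be normal \citep{wt,zc}. \citet{td} leave its law unspecified, but need enough measurements on a subject to fit that subject's trajectory. Case-cohort designs economize on measurements but keep a sample of the risk set \citep{prentice}. Case-only designs drop that sample, and yield interactions but not the main effect of the covariate or the baseline hazard \citep{dai}.

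\citet{zheng} and \citet{zhang} point out that hospital discharge files and loan records often contain only
\begin{equation}\label{data}
\{(T_i,Z_{i,T_i}):\ i=1,\dots,n\}.
\end{equation}
They ask whether a joint model can be recovered from such data, without normality and without a minimum number of measurements. Theirs is the closest earlier work. They give $Z$ parametric dynamics of bounded variation, and leave Brownian covariates open. To identify $b$ they fix $\lambda_0(0)$ at a known value and require $\E\exp(v^\top Z_0)\ne1$ for all $v\ne0$. For a nondegenerate normal $Z_0$, the latter holds only if the mean is zero. It is therefore unclear what the data \eqref{data} reveal once these restrictions are removed.

We give three answers.
\begin{enumerate}
\item With no parametric model for $Z$ or $k$, and no known value of $\lambda_0$, the relative risk is identified wherever $\lambda_0$ is rougher than the dynamics of $Z$. This covers piecewise constant baselines, splines, and Weibull baselines of non-integer shape. In bounded models the relative risk is unrestricted away from these times (Theorem \ref{thm:id}).
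\item For smooth paths and a baseline with a knot, we find the minimax rate for $b$ and an explicit estimator that attains it (Theorem \ref{thm:rate}).
\item For a random intercept and slope of unknown law, roughness is no longer needed. Outside a finite-dimensional set of baselines, one measurement per subject identifies the whole model, including the joint law of the two random effects, and $b$ is root-$n$ estimable (Theorem \ref{thm:rootn}).
\end{enumerate}

The mechanism behind the first result is depletion of the risk set, familiar from frailty models \citep{vms}. When the baseline jumps upward, high-risk subjects are removed faster, so the law of $Z_T$ given $T=t$ has a kink in $t$. Smooth dynamics cannot imitate this kink, and it determines the whole function $k$.

Several ingredients are known. That the covariate law of the failures is a tilt of that of the risk set is used by \citet{xo}. The split of its time derivative into a drift and a covariance is the equation of \citet{price}. Our first estimator resembles that of a regression kink design \citep{card}. Moment identification of a random intercept and slope goes back to \citet{bh}; see also \citet{gg}. There the design point is independent of the coefficients, whereas here it is the event time that they drive. \citet{ns} infer a diffusivity from the positions at which a diffusion is killed, so their target is our nuisance parameter.

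Section 2 specifies the model and the estimators, and Section 3 states the theorems. Section 4 gives examples and Section 5 discusses limitations. The proofs are in the Appendix.

\section{Model Specification \& Estimation}

\subsection{Model specification}

Follow-up ends at a fixed time $\tau$. Let $\cT$ be the algebra of smooth functions $\phi(t,z)$ on $[0,\tau]\times\R^d$ such that $\phi$ and each of its partial derivatives has a bound of the form $Ce^{C|z|}$. We also write $\phi$ for the process $\phi(t,Z_t)$. A \emph{relative risk} is a positive function $k$ with $k,1/k\in\cT$. A \emph{baseline} is an integrable, almost everywhere positive function on $[0,\tau]$.

A \emph{model} $(Z,k,\lambda_0)$ consists of these two functions and a c\`adl\`ag adapted process $Z$ on a filtered space $(\Omega,(\cF_t),P)$. The event time satisfies
\[
P(T>t\mid\cF_\tau)=W_t:=\exp\Big\{-\int_0^t\lambda_0(s)k(s,Z_s)\,ds\Big\}.
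\]
We observe $(T,Z_T)$ if $T\le\tau$, and otherwise only that $T>\tau$. Two models are \emph{equivalent} if this observation has the same law in both. Put
\[
\br{Y}_t=\E(Y_tW_t),\qquad S=\br{1},\qquad m_t(\phi)=\br{k\phi}_t/\br{k}_t .
\]
We have $\E\{\phi(T,Z_T);T\in dt\}=\lambda_0\br{k\phi}\,dt$. Hence $T$ has density $f=\lambda_0\br{k}$ and hazard $h=f/S$, and $m_t$ is expectation under the law of $Z_T$ given $T=t$. We write $\Cov_t$ and $\Var_t$ for covariance and variance under this law. Since
\begin{equation}\label{base}
\lambda_0(t)=h(t)\,m_t(1/k),
\end{equation}
the relative risk and the law of the data determine the baseline.

\subsection{Order of the dynamics}

The next definition expresses smoothness of the dynamics without requiring smooth paths or the Markov property.

\begin{definition}\label{def:order}
Let $r\in\{1,2,\dots,\infty\}$. A model has \emph{order $r$} if there are algebras $\cA_0\supset\cA_1\supset\cdots$ of c\`adl\`ag adapted processes, indexed by the integers $0\le j\le r$, such that:
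\begin{itemize}
\item[(i)] each $Y\in\cA_0$ has $\E\sup_t|Y_t|<\infty$ and is almost surely continuous at each fixed time;
\item[(ii)] $\cA_j$ contains $\cT$ and the deterministic $C^j$ functions;
\item[(iii)] for $j\ge1$ and $Y\in\cA_j$ there is $DY\in\cA_{j-1}$ such that $Y_t-\int_0^tDY_s\,ds$ is a martingale.
\end{itemize}
The model is \emph{bounded} if every member of $\cA_0$ is bounded. We set $\cA_\infty=\bigcap_j\cA_j$.
\end{definition}

The drift $DY$ is unique, because a continuous martingale of finite variation is constant. There are two main examples. In both we assume that $\sup_t|Z_t|$ has all exponential moments.

\emph{Smooth paths.} Suppose that the paths are $C^r$ and their $C^r$ norm has all moments. Let $\cF_t$ be generated by the whole path, let $\cA_j$ consist of the processes with $C^j$ paths whose $C^j$ norm has all moments, and let $D=d/dt$. The model has order $r$. In particular \eqref{lmm} with smooth $x,y$ has order $\infty$, whatever the dimension of $\xi$.

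\emph{Diffusions and counting processes.} Suppose that $Z$ is Markov with no fixed jump times, and that its time-space generator $D$ maps $\cT$ into itself and satisfies Dynkin's formula there. Let $\cA_j$ be spanned by the processes $c(t)\phi(t,Z_t)$ with $c\in C^j$ and $\phi\in\cT$. The model has order $\infty$. This includes Brownian motion, Ornstein--Uhlenbeck processes, counting components whose intensities are bounded with bounded derivatives, and their combinations. The same algebras serve when only some coordinates of such a process form the covariate.

\subsection{Estimation with unspecified dynamics}\label{sec:kink}

Let $k=e_b$, where $e_\beta(z)=\exp(\beta^\top z)$. Suppose that the paths are $C^r$ and that the $p$th derivative of $\lambda_0$ jumps at a known time $t_0$. Write $[g]=g(t_0+)-g(t_0-)$, and define
\begin{equation}\label{gamma}
\Gamma_\beta(\phi)=S(t_0)\,[\partial_t^{p+1}m_t(\phi)]
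+[f^{(p)}]\;m_{t_0}(e_{-\beta})\,\{m_{t_0}(\phi e_\beta)-m_{t_0}(\phi)m_{t_0}(e_\beta)\}.
\end{equation}
We shall see that $\Gamma_\beta$ vanishes exactly when $\beta=b$. Let $w=n^{-1/(2r+1)}$ and $\Phi_L=\{e_\theta,z_1e_\theta,\dots,z_de_\theta:|\theta|\le L\}$.

\medskip\noindent\textbf{Step 1}: Treat the windows $[t_0-w,t_0)$ and $(t_0,t_0+w]$ separately. Estimate $m_t(\phi)$ by the least squares polynomial of degree $r-1$ fitted to the points $(T_i,\phi(Z_{i,T_i}))$ in the window. Estimate $f$ by the empirical orthogonal projection on polynomials of degree $r-2$. Estimate $S$ by the empirical survival function $\hat S$.

\medskip\noindent\textbf{Step 2}: Substitute these estimates in \eqref{gamma}, using the right window for $m_{t_0}$. Let $\check b$ minimize $\sup_{\phi\in\Phi_L}|\hat\Gamma_\beta(\phi)|$ over $|\beta|\le L$.

\subsection{Estimation with a random intercept and slope}\label{sec:slope}

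Now let $d=1$, $k=e^{bz}$ and
\begin{equation}\label{slope}
Z_t=\alpha^\top x(t)+A+Bt,\qquad (A,B)\sim G,
\end{equation}
with $G$ unknown. Let $F_\theta(t)=f(t)m_t(e_\theta)$, the density of $\E(e^{\theta Z_T};T\in dt)$. A dot denotes $\partial_\theta$ and a prime denotes $\partial_t$. Define the observable functions
\begin{equation}\label{R}
H_\beta=F_0'-\frac{F_0F_{-\beta}'}{F_{-\beta}}+\frac{F_\beta F_{-\beta}-F_0^2}{S},
\qquad
R_\beta=\Big(\frac{S\dot F_{-\beta}}{F_{-\beta}}\Big)''+\dot F_0'+\frac{H_\beta}{\beta}.
\end{equation}
Since $H_0=0$, the last term extends smoothly to $\beta=0$. Our estimating equation is
\begin{equation}\label{ee}
R_b=S\,\alpha^\top x'',
\end{equation}
which involves neither $G$ nor $\lambda_0$.

For $j\ge0$ let $u_j(t)=(1+j)^{-4}\sin^2(\pi t/\tau)\cos(j\pi t/\tau)$, and put $\Psi_j(\beta,\eta)=\int_0^\tau u_j(R_\beta-S\eta^\top x'')\,dt$. Integration by parts gives
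\begin{equation}\label{psi}
\Psi_j(\beta,\eta)=\int_0^\tau\Big\{u_j''\frac{S\dot F_{-\beta}}{F_{-\beta}}-u_j'\dot F_0+u_j\frac{H_\beta}{\beta}-u_jS\eta^\top x''\Big\}dt .
\end{equation}
Let $\mathcal S_n$ be the space of continuous piecewise linear functions on $\lceil n^{1/5}\rceil$ equal cells of $[0,\tau]$. Define $\hat F_\theta\in\mathcal S_n$ by
\[
\int_0^\tau g\hat F_\theta\,dt=\frac1n\sum_{T_i\le\tau}g(T_i)e^{\theta Z_{i,T_i}}\qquad\text{for all }g\in\mathcal S_n .
\]
Substitute $\hat F$ and $\hat S$ in \eqref{psi}, and let $(\hat b,\hat\alpha)$ minimize $\sum_j\hat\Psi_j^2$ over a compact set $\Theta$. Following \eqref{base}, estimate $\Lambda_0(t)=\int_0^t\lambda_0$ by
\[
\hat\Lambda_0(t)=\sum_{T_i\le t}\frac{\exp(-\hat bZ_{i,T_i})}{\#\{l:T_l\ge T_i\}} .
\]
In both procedures, a coefficient estimate is set to a fixed admissible value if it is undefined.

\section{Identifiability \& Asymptotic Properties}

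We need two more pieces of notation.

\medskip\noindent 1. The \emph{singular set} $\Sigma_r$ consists of those $t\in[0,\tau]$ that have no neighbourhood in $[0,\tau]$ on which $\lambda_0$ agrees almost everywhere with a $C^{r-1}$ function. It is closed.

\medskip\noindent 2. In model \eqref{slope}, put $\bar R_\beta=(R_\beta-R_b)/(\beta-b)$, extended continuously to $\beta=b$. The baseline is \emph{exceptional} for $(G,b,\alpha)$ if $\bar R_\beta=S\eta^\top x''$ on all of $[0,\tau]$ for some $\beta$ and $\eta$.

\medskip
Conditions C1 and C2 concern Section \ref{sec:kink}, with fixed $t_0\in(0,\tau)$, $L$ and integers $0\le p\le r-2$. Conditions C3--C5 concern Section \ref{sec:slope}.

\medskip\noindent\textbf{C1}. $k=e_b$ with $|b|\le L$. The paths of $Z$ are $C^r$, with derivatives of orders $0,\dots,r$ bounded by $L$. The eigenvalues of $\Var(Z_{t_0})$ are at least $1/L$.

\medskip\noindent\textbf{C2}. $\lambda_0\ge1/L$. On each side of $t_0$, $\lambda_0$ is $C^{r-1}$ up to the endpoints, with derivatives of orders $0,\dots,r-1$ bounded by $L$. Also $[\lambda_0^{(j)}]=0$ for $j<p$, and $|[\lambda_0^{(p)}]|\ge1/L$.

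\medskip\noindent\textbf{C3}. Model \eqref{slope} holds with $k=e^{bz}$. The known function $x:[0,\tau]\to\R^J$ is smooth, and the components of $x''$ are linearly independent ($J=0$ is allowed). The law $G$ has all exponential moments, and $\Var(Z_t)>0$ on $[0,\tau]$.

\medskip\noindent\textbf{C4}. $\lambda_0$ is positive and $C^2$ on $[0,\tau]$.

\medskip\noindent\textbf{C5}. $(b,\alpha)$ is an interior point of $\Theta$.

\medskip
The main identification theorem needs none of C1--C5.

\begin{theorem}\label{thm:id}
Let $(Z,k,\lambda_0)$ be a model of order $r\le\infty$.
\begin{itemize}
\item[(a)] If $(\tilde Z,\tilde k,\tilde\lambda_0)$ is an equivalent model of order $r$, then for every $t\in\Sigma_r$ the ratio $\tilde k(t,\cdot)/k(t,\cdot)$ is constant on the support of $Z_t$.
\item[(b)] Suppose that the model is bounded. Let $\tilde k$ be any relative risk with $\tilde k(t,\cdot)=k(t,\cdot)$ for all $t$ in a neighbourhood of $\Sigma_r$. Then there is an equivalent bounded model of order $r$ with relative risk $\tilde k$.
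\end{itemize}
\end{theorem}

\begin{remark}
Under proportional hazards, $k=k(z)$, the theorem is a dichotomy. Suppose that the support of $Z_t$ does not vary with $t$. If $\Sigma_r\ne\emptyset$, then (a) and \eqref{base} identify the whole conditional hazard on that support. If $\Sigma_r=\emptyset$ and the model is bounded, every $\tilde k$ fits the data, and even the sign of an effect is undetermined. In the Cox model, $b$ and $\lambda_0$ are identified as soon as $\Var(Z_t)$ is nonsingular at one $t\in\Sigma_r$.
\end{remark}

\begin{theorem}\label{thm:rate}
Let $\mathcal P$ be the class of models satisfying C1 and C2, where $L$ exceeds a constant depending on $d,r,\tau$. There are $c,C>0$ such that, for all large $n$,
\[
c\,n^{-\frac{r-1-p}{2r+1}}\ \le\ \inf_{b_n}\sup_{\mathcal P}\E|b_n-b|\ \le\ \sup_{\mathcal P}\E|\check b-b|\ \le\ C\,n^{-\frac{r-1-p}{2r+1}},
\]
where the infimum is over all estimators based on $n$ independent observations.
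\end{theorem}

\begin{theorem}\label{thm:rootn}
Assume C3 and C4.
\begin{itemize}
\item[(a)] For each $(G,b,\alpha)$, the exceptional baselines are $C^\infty$ and form a set of Hausdorff dimension at most $J+2$ in the uniform norm.
\item[(b)] If $\lambda_0$ is not exceptional, every equivalent model satisfying C3 has the same $b$, $\alpha$, $\lambda_0$ and $G$.
\item[(c)] If $\lambda_0$ is not exceptional and C5 holds, then $\sqrt n(\hat b-b,\hat\alpha-\alpha,\hat\Lambda_0-\Lambda_0)$ converges weakly in $\R^{1+J}\times\ell^\infty[0,\tau]$ to a centred Gaussian limit.
\end{itemize}
\end{theorem}

\begin{remark}
By (a), every positive cubic spline with a genuine knot is non-exceptional. So is almost every baseline in any affine family of dimension greater than $J+2$. Example \ref{ex:exc} shows that the exceptions cannot be removed.
\end{remark}

\begin{remark}
The three theorems share one idea. If a wrong relative risk is fitted, the risk set is depleted in the wrong way, and the dynamics must compensate at a speed proportional to the hazard. The factor of proportionality is never zero; see \eqref{coercive} and \eqref{abar}. In Theorem \ref{thm:id} this forces $\lambda_0$ to be as smooth as the drift. In Theorem \ref{thm:rootn}, where individual slopes cannot change, it forces $\lambda_0$ to solve a first-order equation.
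\end{remark}

\section{Examples}

\begin{example}
A piecewise constant baseline with a jump has $\Sigma_r\neq\emptyset$ for every $r$. A spline of degree $p$ with a genuine knot has $\Sigma_r\ne\emptyset$ for $r>p$. A Weibull baseline $\nu t^{\nu-1}$ with non-integer $\nu$ has $0\in\Sigma_r$ for $r>\nu$. Theorem \ref{thm:id}(a) applies to all three, for mixed models and for Brownian covariates alike. Constant and Gompertz baselines have no singular points.

Consider \eqref{lmm} with any number of bounded random effects, smooth $x,y$, $\Var(Z_{t_0})>0$ and a step baseline at $t_0$. Then $r$ can be taken arbitrarily large, and Theorem \ref{thm:rate} gives the rate $n^{-1/2+\varepsilon}$ for every $\varepsilon>0$.
\end{example}

\begin{example}\label{ex:exc}
Let $g(z)=\int_0^z(e^y-1)y^{-1}dy$, and let $A$ have density $\rho\propto e^{-g}$ on $(0,\infty)$. Take $Z_t=A(1+t)$, $b=1$ and $\lambda_0(t)=1/(1+t)$. The cumulative hazard of a subject is $g(Z_t)-g(A)+\log(1+t)$. Hence $S(t)=(1+t)^{-2}$, and $(T,Z_T)$ has density $(1+t)^{-3}e^z\rho(z)$. The same law arises from $b=0$, $\lambda_0(t)=2/(1+t)$ and a time-constant covariate with density $e^z\rho(z)/2$. Both models satisfy C3 and C4.
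\end{example}

\section{Discussion}

Event-time measurements can identify a relative risk without controls and without a model for the longitudinal process. The identifying assumption is that the dynamics do not share the singularity of the baseline. It is plausible when a contractual or administrative rule changes the event rate at a fixed duration. It fails if the same rule also changes the motion of the covariate. Independent censoring that leaves positive probability of follow-up to $\tau$ does not affect identification, because the uncensored law is recovered by inverse probability weighting.

Some limitations remain. Theorem \ref{thm:id}(b) is proved for bounded models, and the equivalent process that it constructs has jumps. Theorem \ref{thm:rate} assumes that $t_0$, $p$ and $r$ are known. Theorem \ref{thm:rootn} concerns one marker, and we do not claim that its estimator is efficient. We do not know whether the root-$n$ rate is attainable with three or more random effects of unknown law.

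\appendix
\section{Proof of Theorems \ref{thm:id}, \ref{thm:rate} \& \ref{thm:rootn}}

We state two lemmas first. The constants $c,C$ may change from line to line.

\begin{lemma}\label{lem1}
Consider a model of order $r$.

\noindent(1) For $Y\in\cA_0$ the function $\br{Y}$ is continuous. For $Y\in\cA_1$ it is absolutely continuous, with
\begin{equation}\label{forward}
\br{Y}'=\br{DY}-\lambda_0\br{kY}.
\end{equation}
If $1\le j\le r$ and $\lambda_0$ is $C^{j-1}$ on an interval, then $\br{Y}$ is $C^j$ there for all $Y\in\cA_j$.

\noindent(2) For $\phi\in\cT$, almost everywhere,
\begin{equation}\label{price}
\partial_tm_t(\phi)=\Delta_t(\phi)-\lambda_0(t)\Cov_t(\phi,k),\qquad
\Delta(\phi)=\frac{\br{D(k\phi)}-m(\phi)\br{Dk}}{\br{k}} .
\end{equation}

\noindent(3) Let $\tilde k$ be another relative risk. Put $\kappa=m_t(1/k)k$ and $\tilde\kappa=m_t(1/\tilde k)\tilde k$. Then
\begin{equation}\label{coercive}
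\Cov_t\Big(\frac1{\tilde\kappa}-\frac1\kappa,\ \kappa-\tilde\kappa\Big)
=m_t\Big(\frac\kappa{\tilde\kappa}+\frac{\tilde\kappa}\kappa-2\Big)
\ge\Var_t\Big(\log\frac k{\tilde k}\Big).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem2}
Under C3 and C4, equation \eqref{ee} holds. Moreover, for fixed $(G,b,\alpha)$,
\begin{equation}\label{ode}
\bar R_\beta=\bar a\,\lambda_0'+q_0+q_1\lambda_0+q_2\lambda_0^2,
\end{equation}
where $\bar a,q_0,q_1,q_2$ depend on $\beta$, $t$ and the baseline, and have the following properties.

\noindent(1) They are $C^j$ in $t$ if $\lambda_0$ is $C^{j-1}$.

\noindent(2) Uniformly over $t\le\tau$, $|\beta|\le N$ and $\|\lambda_0\|_\infty\le N$, they are bounded and Lipschitz in $\beta$. They change by at most $C_N\int_0^t|\lambda_0-\lambda_0^*|$ when $\lambda_0$ is replaced by another such baseline $\lambda_0^*$.

\noindent(3) On the same set, $\bar a\ge c_N>0$.
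\end{lemma}

\subsection{Proof of Lemma \ref{lem1}}

Continuity follows from dominated convergence. The process $W$ is adapted, continuous, monotone and bounded. Integration by parts therefore shows that $Y_tW_t-\int_0^t(DY-\lambda_0kY)W\,ds$ is a martingale, which gives \eqref{forward}. Since $DY$ and $kY$ lie in $\cA_{j-1}$ for $Y\in\cA_j$, the last claim of (1) follows by induction on $j$.

Part (2) is the quotient rule applied to $\br{k\phi}/\br{k}$.

In (3), both $1/\kappa$ and $1/\tilde\kappa$ have mean one under $m_t$, so the covariance is the mean of the product. The inequality follows from $e^y+e^{-y}-2\ge y^2$. \qed

\subsection{Proof of Lemma \ref{lem2}}

Put $M(\theta)=\br{e^{\theta Z}}$ and $\mu=\dot M/M$. Then $F_\theta=\lambda_0M(\theta+b)$, and by \eqref{forward}
\begin{equation}\label{Mprime}
M(\theta)'=\theta\br{Z'e^{\theta Z}}-\lambda_0M(\theta+b).
\end{equation}
With $\delta=b-\beta$, the definitions \eqref{R} become
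\begin{align}
R_\beta&=\big\{(S\mu(\delta))'+\lambda_0\dot M(b)\big\}'+H_\beta/\beta,\label{R2}\\
H_\beta&=\lambda_0M(b)\Big\{\log\frac{M(b)}{M(\delta)}\Big\}'+\lambda_0^2\,\frac{M(b+\beta)M(\delta)-M(b)^2}{S}.\label{H2}
\end{align}

\emph{The estimating equation.} Take $\beta=b$. Then $S\mu(0)=\br Z$, so the expression in braces in \eqref{R2} is $\br{Z'}$. Since $Z''=\alpha^\top x''$ is deterministic,
\[
\br{Z'}'=S\alpha^\top x''-\lambda_0\br{Z'e^{bZ}}.
\]
Substituting \eqref{Mprime} in \eqref{H2} gives $H_b=b\lambda_0\br{Z'e^{bZ}}$. This proves \eqref{ee} for $b\ne0$. If $b=0$, then $W$ is deterministic and $\partial_\beta H_\beta|_{\beta=0}=\lambda_0S\,\mu(0)'=\lambda_0\br{Z'}$, so \eqref{ee} holds again.

\emph{Properties (1) and (2).} Call an expression \emph{elementary} if it is a polynomial in finitely many terms $\br{Ye^{\theta Z}}$ and $1/M(\theta)$, where each $Y$ is a polynomial in $Z$ and its time derivatives and each $\theta$ is affine in $\beta$. Its derivatives in $\beta$ are elementary. By \eqref{forward}, its time derivative is $E_0+\lambda_0E_1$ with $E_0,E_1$ elementary. Thus elementary expressions have property (1), with time derivatives jointly continuous in $(\beta,t)$. They have property (2) because of C3 and the bounds
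\begin{equation}\label{Wbounds}
\exp\Big(-N\int_0^\tau e^{bZ_s}ds\Big)\le W_t\le1,\qquad
|W_t-W_t^*|\le\sup_se^{bZ_s}\int_0^t|\lambda_0-\lambda_0^*| .
\end{equation}

The expression in braces in \eqref{R2} has the form $a_\beta\lambda_0+E$, with $a_\beta$ and $E$ elementary. Its time derivative is $a_\beta\lambda_0'$ plus a quadratic in $\lambda_0$ with elementary coefficients. Also $H_\beta$ is a quadratic in $\lambda_0$ whose elementary coefficients vanish at $\beta=0$. Apply the identity
\[
\frac{E(\beta)-E(\beta_0)}{\beta-\beta_0}=\int_0^1(\partial_\beta E)(\beta_0+s(\beta-\beta_0))\,ds
\]
to $H_\beta$ with $\beta_0=0$, and then to $R_\beta$ with $\beta_0=b$. This gives \eqref{ode}, with $\bar a=(a_\beta-a_b)/(\beta-b)$. Its coefficients are integrals of elementary expressions over bounded ranges of $\beta$, and so inherit (1) and (2).

\emph{Property (3).} Let $\varrho=M(0)M(b+\delta)/\{M(b)M(\delta)\}$. By \eqref{Mprime}, the coefficient of $\lambda_0$ in $\mu(\delta)'$ is $-\partial_\delta\{M(b+\delta)/M(\delta)\}$. Since $S'=-\lambda_0M(b)$, we get
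\[
a_\beta=M(b)\big\{\mu(b)-\mu(\delta)-\varrho\,(\mu(b+\delta)-\mu(\delta))\big\}.
\]
Thus $a_b=0$, and for $\delta\ne0$
\begin{equation}\label{abar}
\frac{\bar a}{M(b)}=\frac{\mu(b+\delta)-\mu(b)}{\delta}+\frac{\varrho-1}{\delta}\,\{\mu(b+\delta)-\mu(\delta)\}.
\end{equation}
Now $\dot\mu$ is a variance, and $\log\varrho=\int_0^b\int_0^\delta\dot\mu(y+y')\,dy\,dy'$. Both factors of the last term of \eqref{abar} therefore have the sign of $b$. It follows that $\bar a\ge M(b)\int_0^1\dot\mu(b+s\delta)\,ds$, and by continuity this also holds at $\delta=0$. With $(Z^\circ,W^\circ)$ an independent copy of $(Z,W)$,
\[
2M(\theta)^2\dot\mu(\theta)=\E\{(Z_t-Z_t^\circ)^2e^{\theta(Z_t+Z_t^\circ)}W_tW_t^\circ\}.
\]
By \eqref{Wbounds} and $\Var(Z_t)>0$, the right side is at least a positive continuous function of $(t,\theta)$ that does not depend on the baseline. This proves (3). \qed

\subsection{Proof of Theorem \ref{thm:id}(a)}

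Equivalent models have the same $h$ almost everywhere. By continuity they have the same $m_t(\phi)$ for every $t$ and $\phi\in\cT$. By \eqref{base}, $\lambda_0k=h\kappa$ and $\tilde\lambda_0\tilde k=h\tilde\kappa$. Subtracting the two versions of \eqref{price} gives, almost everywhere,
\[
h\,\Cov_t(\phi,\kappa-\tilde\kappa)=(\Delta-\tilde\Delta)(\phi).
\]
Apply this to $\phi=1/\tilde k$ and to $\phi=1/k$, and let $K(t)$ be the left side of \eqref{coercive}. We obtain
\begin{equation}\label{hK}
hK=\Xi,\qquad \Xi:=\frac{(\Delta-\tilde\Delta)(1/\tilde k)}{m(1/\tilde k)}-\frac{(\Delta-\tilde\Delta)(1/k)}{m(1/k)} .
\end{equation}
Both $K$ and $\Xi$ are rational functions, with positive denominators, of finitely many terms $\br{Y}$, where $Y$ lies in the algebra $\cA_{r-1}$ of one of the two models. In particular they are continuous.

Suppose that $\tilde k(t,\cdot)/k(t,\cdot)$ is not constant on the support of $Z_t$. The law $m_t$ has the same null sets as the law of $Z_t$, so $K(t)>0$ by \eqref{coercive}. Hence $K>0$ on an interval $I$ that is a neighbourhood of $t$ in $[0,\tau]$. Almost everywhere on $I$,
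\[
\lambda_0=m(1/k)\,\Xi/K,\qquad\tilde\lambda_0=m(1/\tilde k)\,\Xi/K .
\]
So both baselines have continuous versions on $I$. If both are $C^{j-1}$ on $I$ for some $1\le j\le r-1$, Lemma \ref{lem1}(1) shows that the right sides are $C^j$. By induction $\lambda_0$ is $C^{r-1}$ on $I$, and $t\notin\Sigma_r$. \qed

\subsection{Proof of Theorem \ref{thm:id}(b)}

We combine an exponential change of measure, as in \citet{pr}, with resampling of the kind used for Feynman--Kac flows \citep{dm}. Let $O\supset\Sigma_r$ be a relatively open set of times on which $\tilde k=k$. Take $\lambda_0$ to be $C^{r-1}$ off $\Sigma_r$.

\medskip\noindent\textbf{Part 1: the change of measure.} Put
\[
c=S/\br{k/\tilde k},\qquad \gamma=c\,k/\tilde k,\qquad \tilde\lambda_0=\lambda_0/c .
\]
The positive function $c$ equals one on $O$ and is $C^r$ off $\Sigma_r$. Hence $\gamma$ and $1/\gamma$ lie in $\cA_r$, and $\br{\gamma}=S$. Regard $\lambda=\lambda_0k$ and $\tilde\lambda=\tilde\lambda_0\tilde k=\lambda/\gamma$ as processes on $\Omega$.

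Let $V=D\gamma/\gamma$. By integration by parts, $\gamma_t\exp(-\int_0^tV)$ is a bounded positive martingale of mean one. Let $Q$ be the probability with this density process. The same calculation for $\gamma Y$ shows that each $Y\in\cA_j$, $j\ge1$, has under $Q$ the drift
\[
D^QY=D(\gamma Y)/\gamma-VY\in\cA_{j-1}.
\]

Define measures on $\cF_\tau$ by $\nu_t=\exp\{\int_0^t(V-\lambda)\}\,Q$. On $\cF_t$ we have $\nu_t=\gamma_tW_tP$, so $\nu_t$ has mass $S(t)$. Put $\pi_t=\nu_t/S(t)$ and $U=\lambda-\tilde\lambda-V$. Differentiating the mass gives $\nu_t(V_t-\lambda_t)=-f(t)$, while $\nu_t(\tilde\lambda_t)=f(t)$. Therefore
\begin{equation}\label{balance}
\nu_t(U_t)=0\quad\text{for almost every }t .
\end{equation}

On $O$ we have $\gamma=1$, hence $V=0$ and $U=0$. Choose a smooth function $\chi:[0,\tau]\to[0,1]$ that vanishes near $\Sigma_r$ and equals one off $O$. Then $U=\chi U$, and $U\in\cA_{r-1}$ because $\chi\lambda_0$ is $C^{r-1}$. Let $C_0$ be a bound for $|U|$, and put $q=\chi\cdot(U+C_0)=U+C_0\chi\ge0$.

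\medskip\noindent\textbf{Part 2: the new model is equivalent.} Let $\omega_t$ be the Markov jump process with state space $\Omega$ that starts from $Q$, leaves $\omega$ at the bounded rate $q_t(\omega)$, and draws its new state from $\pi_t$. Set $\tilde Z_t=Z_t(\omega_t)$.

When $\omega_t$ is killed at rate $\tilde\lambda_t(\omega_t)$, its sub-probability law $\sigma_t$ solves
\[
\sigma_t'=-(q_t+\tilde\lambda_t)\sigma_t+\sigma_t(q_t)\pi_t,\qquad\sigma_0=Q .
\]
The rates are bounded by an integrable function of $t$, so the solution is unique by Gronwall's inequality in total variation. For $\sigma=\nu$, equation \eqref{balance} shows that the right side is
\[
-(\lambda-V+C_0\chi)\nu+C_0\chi\,\nu=\nu' .
\]
Thus $\sigma=\nu$. For bounded $\phi$ we have $\nu_t(\tilde\lambda\phi)=\lambda_0\br{k\phi}$, so $(\tilde Z,\tilde k,\tilde\lambda_0)$ is equivalent to the given model.

\medskip\noindent\textbf{Part 3: the new model has order $r$.} Let $\tilde\cF_s$ be generated by the events
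\[
\mathcal E=\{\omega_{s_1}\in B_1,\dots,\omega_{s_l}\in B_l\},\qquad s_1<\dots<s_l\le s,\quad B_i\in\cF_{s_i}.
\]
Let $\tilde\cA_j$ consist of the processes $Y_t(\omega_t)$ with $Y\in\cA_j$. The process $\omega_t$ has finitely many jumps, none at a fixed time, and its successive states have laws absolutely continuous with respect to $P$. This gives boundedness and properties (i) and (ii) of Definition \ref{def:order}.

For (iii), take $Y\in\cA_j$ with $j\ge1$ and put
\[
\tilde DY=D^QY+q\,\{\pi_t(Y_t)-Y\}.
\]
The function $\pi_t(Y_t)=\br{\gamma Y}_t/S(t)$ is $C^j$ off $\Sigma_r$, and $q$ contains the factor $\chi$. Hence $\tilde DY\in\cA_{j-1}$.

Fix an event $\mathcal E$ as above. For $t\ge s$, the measure $\Pr(\mathcal E,\,\omega_t\in\cdot)$ has a bounded $\cF_t$-measurable density $\zeta_t$ with respect to $Q$, and
\[
\zeta_t'=-q_t\zeta_t+\E_Q(q_t\zeta_t)\,d\pi_t/dQ .
\]
This follows by induction on $l$. The initial density is one, and each condition multiplies it by $1_{B_i}$. Between conditions the density follows the displayed forward equation, whose coefficients are bounded and adapted. Integration by parts under $Q$ now gives
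\[
\frac d{dt}\E_Q(\zeta_tY_t)=\E_Q(\zeta_tD^QY_t+\zeta_t'Y_t)=\E_Q(\zeta_t\tilde DY_t).
\]
The events $\mathcal E$ form a $\pi$-system generating $\tilde\cF_s$. Therefore $Y_t(\omega_t)-\int_0^t\tilde DY_u(\omega_u)\,du$ is a martingale. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

\noindent\textbf{Part 1: upper bound.} All constants are uniform over $\mathcal P$. By C2 and Lemma \ref{lem1}(1), $\br{Y}$ is $C^p$ across $t_0$ for $Y\in\cA_{r-1}$. Differentiating \eqref{price} and $f=\lambda_0\br k$ a total of $p$ times gives
\[
[\partial_t^{p+1}m_t(\phi)]=-[\lambda_0^{(p)}]\Cov_{t_0}(\phi,k),\qquad
[f^{(p)}]=[\lambda_0^{(p)}]\,S(t_0)/m_{t_0}(1/k).
\]
With $\kappa_\beta=m_{t_0}(e_{-\beta})e_\beta$, it follows that
\[
\Gamma_\beta(\phi)=[f^{(p)}]\Cov_{t_0}(\phi,\kappa_\beta-\kappa_b).
\]
In particular $\Gamma_b=0$.

Take $\phi=1/\kappa_b-1/\kappa_\beta$. The density of $m_{t_0}$ with respect to the law of $Z_{t_0}$ is bounded below, so \eqref{coercive}, C1 and C2 give $|\Gamma_\beta(\phi)|\ge c|\beta-b|^2$. Write $\|\cdot\|$ for the supremum over $\Phi_L$. Each partial derivative of $1/\kappa_\beta$ in $\beta$ is a linear combination of two members of $\Phi_L$ with bounded coefficients. Integrating along the segment from $b$ to $\beta$ gives $|\Gamma_\beta(\phi)|\le C|\beta-b|\,\|\Gamma_\beta\|$. Hence $\|\Gamma_\beta\|\ge c|\beta-b|$, and the definition of $\check b$ yields
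\begin{equation}\label{basic}
c\,|\check b-b|\le2\sup_{|\beta|\le L}\|\hat\Gamma_\beta-\Gamma_\beta\| .
\end{equation}

Iterating \eqref{forward} shows that on each side of $t_0$ the functions $m_t(\phi)$, $\phi\in\Phi_{2L}$, are bounded in $C^r$, and that $f$ is bounded in $C^{r-1}$. Also $f\ge c$. By Bernstein's inequality, the following holds outside an event of probability $Ce^{-cnw}$: each window contains at most $Cnw$ event times, and the Gram matrix of the powers of $(T_i-t_0)/w$ has eigenvalues at least $cnw$.

In that case the estimate of the $j$th one-sided derivative of $m_t(\phi)$ at $t_0$ is linear in $\phi$. Its weights depend only on the event times, are bounded by $C/(nw^{j+1})$, and are exact for polynomials of degree $r-1$. Given the event times, its bias is at most $Cw^{r-j}$ on $\Phi_{2L}$. Its standard deviation, for any $\phi$, is at most
\[
C(nw^{2j+1})^{-1/2}\sup_{|z|\le L}|\phi|=Cw^{r-j}\sup_{|z|\le L}|\phi| .
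\]
Apply this bound to the monomials $z^\iota$. The Taylor coefficients of the members of $\Phi_{2L}$ are dominated by one sequence $c_\iota$ with $\sum_\iota c_\iota L^{|\iota|}<\infty$. So the supremum of the error over $\Phi_{2L}$ has expectation at most $Cw^{r-j}$. We use this for $j=0$ and $j=p+1$, and note that the estimates for $j=0$ are bounded.

The projection estimate of $f^{(p)}(t_0\pm)$ has bias $O(w^{r-1-p})$ and standard deviation $O((nw^{2p+1})^{-1/2})=O(w^{r-p})$. Substitute these bounds in \eqref{basic}, and use $|\check b-b|\le2L$ on the excluded event. We get $\E|\check b-b|\le Cw^{r-1-p}$.

\medskip\noindent\textbf{Part 2: lower bound.} It suffices to treat $d=1$, since further coordinates can be independent, uniform and constant in time, with zero coefficients. Let $\Lambda(t)=t+(t-t_0)_+^{p+1}$. The model $\mathcal M_0$ has $b=1$, $\lambda_0=\Lambda'$ and a time-constant covariate uniform on $[0,1]$. We construct an equivalent model with kinked paths by the flow method of \citet{moser}, and then smooth the kink.

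For $0\le s\le\Lambda(\tau)$ and $0\le z\le1$ put
\[
\rho_\delta(s,z)=c_\delta(s)\exp(-\delta z-se^z),\qquad
v_\delta(s,z)=-\frac1{\rho_\delta(s,z)}\int_0^z\partial_s(\rho_\delta-\rho_0)(s,y)\,dy .
\]
Here $c_0=1$, and $c_\delta(s)$ is chosen so that $\int_0^1\rho_\delta\,dz=\int_0^1\rho_0\,dz$. The field $v_\delta$ is smooth in $(\delta,s,z)$ and vanishes if $\delta=0$ or $z\in\{0,1\}$. Its flow $\varphi_\delta(s,\cdot)$ is thus a diffeomorphism of $[0,1]$. The flow and its inverse differ from the identity by $O(\delta)$ in every $C^j$ norm in both variables. By construction,
\begin{equation}\label{cont}
\partial_s\rho_\delta+\partial_z(v_\delta\rho_\delta)=-e^z\rho_0=-\frac{e^{(1+\delta)z}}{c_\delta}\,\rho_\delta .
\end{equation}

Let $X$ have density $\rho_\delta(0,\cdot)$. The model $\mathcal M_1$ has paths $\varphi_\delta(\Lambda(t),X)$, coefficient $1+\delta$ and baseline $\lambda_\delta=\Lambda'/c_\delta(\Lambda)$. Solving \eqref{cont} along characteristics shows that its survivors have sub-density $\rho_\delta(\Lambda(t),z)$. So $(T,Z_T)$ has density $\Lambda'(t)e^z\rho_0(\Lambda(t),z)$, and $\mathcal M_1$ is equivalent to $\mathcal M_0$.

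Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$. Put
\[
\Lambda^w(t)=t+\chi((t-t_0)/w)(t-t_0)^{p+1},\qquad\delta=\varepsilon w^{r-1-p}.
\]
The model $\mathcal M_2$ is $\mathcal M_1$ with the paths replaced by $\varphi_\delta(\Lambda^w(t),X)$. We have $|\partial_t^j\Lambda^w|\le Cw^{-(j-p-1)_+}$. By the chain rule, the derivatives of these paths of orders $1,\dots,r$ are bounded by $C\delta w^{-(r-p-1)}=C\varepsilon$. Also $c_\delta(\Lambda)$ is $C^p$ across $t_0$, and $c_\delta=1+O(\delta)$ in every $C^j$ norm. Hence $\mathcal M_0$ and $\mathcal M_2$ lie in $\mathcal P$ if $L$ is large and $\varepsilon$ is small.

In $\mathcal M_1$ and $\mathcal M_2$, with $\ell=\Lambda$ and $\ell=\Lambda^w$ respectively, the density of $(T,Z_T)$ is
\[
\lambda_\delta(t)e^{(1+\delta)z}\rho_\delta(0,u)\,\partial_zu\,
\exp\Big\{-\int_0^t\lambda_\delta(y)e^{(1+\delta)\varphi_\delta(\ell(y),u)}dy\Big\},
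\qquad u=\varphi_\delta(\ell(t),\cdot)^{-1}(z).
\]
The functions $\Lambda$ and $\Lambda^w$ differ only on $[t_0,t_0+w]$, and by at most $w^{p+1}$. The two densities therefore differ by $O(\delta w^{p+1})$ on that window and by $O(\delta w^{p+2})$ elsewhere. The probabilities of $T>\tau$ differ by $O(\delta w^{p+2})$. The densities and these probabilities are bounded below. So the chi-square divergence for one observation is at most $C\delta^2w^{2p+3}=C\varepsilon^2/n$.

For small $\varepsilon$, Pinsker's inequality bounds the total variation distance between the two samples by $1/2$. The risks of any estimator under $\mathcal M_0$ and $\mathcal M_2$ then sum to at least $\delta/2$. \qed

\subsection{Proof of Theorem \ref{thm:rootn}}

\noindent\textbf{Part (a).} By Lemma \ref{lem2}, an exceptional baseline solves
\[
\lambda_0'=\big(S\eta^\top x''-q_0-q_1\lambda_0-q_2\lambda_0^2\big)/\bar a
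\]
for some $(\beta,\eta)$. If $\lambda_0$ is $C^j$, so is the right side. Hence $\lambda_0$ is $C^\infty$.

Let $\lambda_0$ and $\lambda_0^*$ be solutions for $(\beta,\eta)$ and $(\beta^*,\eta^*)$, with both baselines and all parameters bounded by $N$. Lemma \ref{lem2} and \eqref{Wbounds} give
\[
|(\lambda_0-\lambda_0^*)'(t)|\le C_N\Big(|\beta-\beta^*|+|\eta-\eta^*|+\sup_{s\le t}|\lambda_0-\lambda_0^*|(s)\Big).
\]
By Gronwall's inequality, these solutions are the image of a subset of $\R^{J+2}$ under a Lipschitz map $(\beta,\eta,\lambda_0(0))\mapsto\lambda_0$. Taking the union over integers $N$ proves (a).

\medskip\noindent\textbf{Part (b).} An equivalent model has baseline $F_{-\tilde b}/S$ by \eqref{base}, so it satisfies C4. Applying \eqref{ee} to both models gives $R_{\tilde b}-R_b=S(\tilde\alpha-\alpha)^\top x''$. If $\tilde b\ne b$, then $\lambda_0$ is exceptional. Hence $\tilde b=b$, and then $\tilde\alpha=\alpha$ and $\tilde\lambda_0=\lambda_0$.

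Put $M_j(\theta)=\br{B^je^{\theta Z}}$. The function $M_0(\theta)=F_{\theta-b}/\lambda_0$ is now identified. By \eqref{forward},
\[
\theta M_{j+1}(\theta)=M_j(\theta)'-\theta\,\alpha^\top x'\,M_j(\theta)+\lambda_0M_j(\theta+b).
\]
By induction and continuity in $\theta$, every $M_j$ is identified. At $t=0$ these functions give $\E(B^je^{\theta A})$ for all $j$ and $\theta$. They determine the moment generating function of $G$.

\medskip\noindent\textbf{Part (c).} Write $\vartheta=(b,\alpha)$. Since $\sum_j\|u_j\|_{C^3}^2<\infty$, the map $\Psi=(\Psi_j)$ is continuously differentiable with values in $\ell^2$. A continuous function orthogonal to all $u_j$ is zero. As $\lambda_0$ is not exceptional, $\vartheta$ is the only zero of $\Psi$. The derivative $\mathcal J=\nabla\Psi(\vartheta)$ is injective, because $\bar R_b$ and the components of $Sx''$ are linearly independent.

\emph{Consistency.} Let $w\asymp n^{-1/5}$ be the mesh and $\Pi$ the orthogonal projection on $\mathcal S_n$. Linear interpolation gives $\|g-\Pi g\|_2\le Cw^l\|g\|_{C^l}$ for $l=1,2$. On $\mathcal S_n$ we have $\|g'\|_2\le Cw^{-1}\|g\|_2$, and comparison with the interpolant then gives $\|(g-\Pi g)'\|_2\le Cw\|g\|_{C^2}$.

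For each $l$, the estimate $\partial_\theta^l\hat F_\theta$ has mean $\Pi\partial_\theta^lF_\theta$ and integrated variance $O(1/(nw))$. Its target $\partial^l_\theta F_\theta$ is bounded in $C^2$. Both statements hold uniformly for $|\theta|\le N$. Using the Sobolev inequality in $\theta$, we obtain for all $l$ and $N$
\begin{equation}\label{splines}
\begin{aligned}
\sup_{|\theta|\le N}\|\partial_\theta^l(\hat F_\theta-F_\theta)\|_2&=O_P(n^{-2/5}),\\
\sup_{|\theta|\le N}\|\partial_\theta^l(\hat F_\theta-F_\theta)'\|_2&=O_P(n^{-1/5}).
\end{aligned}
\end{equation}
In particular $\partial^l_\theta\hat F_\theta$ converges uniformly in $(\theta,t)$, so the denominators in $\hat\Psi$ are bounded away from zero with probability tending to one. Also $\|\hat S-S\|_\infty=O_P(n^{-1/2})$. Since $\hat H_0=0$ identically, $\hat H_\beta/\beta=\int_0^1(\partial_\beta\hat H)_{s\beta}\,ds$. Thus $\hat\Psi$ and $\nabla\hat\Psi$ converge in probability to $\Psi$ and $\nabla\Psi$, uniformly on $\Theta$. Hence $\hat\vartheta=(\hat b,\hat\alpha)$ is consistent.

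\emph{Linearization.} Let $\mathbf F=(F_0,F_b,F_{-b},\dot F_0,\dot F_{-b})$ and $e=\hat{\mathbf F}-\mathbf F$. At $\vartheta$, the integrand of \eqref{psi} is smooth in $(\mathbf F,S)$ and affine in $\mathbf F'$. This remains true for $b=0$, where $H_\beta/\beta$ becomes $F_0(\dot F_0/F_0)'$. Expand to first order and integrate the term in $e'$ by parts. Since $\mathbf F$ is $C^2$,
\[
\hat\Psi_j(\vartheta)=\int g_j^\top e\,dt+\int d_j\,(\hat S-S)\,dt+\epsilon_j ,
\]
with deterministic functions satisfying $\|g_j\|_{C^1}+\|d_j\|_\infty\le C\|u_j\|_{C^3}$. The remainder has no term quadratic in $e'$. With $\bar e=\|e\|_2+\|\hat S-S\|_2$ we therefore have, with probability tending to one and for all $j$,
\[
|\epsilon_j|\le C\|u_j\|_{C^3}\,\bar e\,(\bar e+\|e'\|_2).
\]
By \eqref{splines}, $(\epsilon_j)$ is $O_P(n^{-3/5})$ in $\ell^2$.

Let $\mathbf Y=(1,e^{bZ_T},e^{-bZ_T},Z_T,Z_Te^{-bZ_T})1\{T\le\tau\}$, and let $P_n$ be the empirical measure. By the definition of $\hat F$,
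\[
\int g_j^\top e=(P_n-P)\{g_j(T)^\top\mathbf Y\}+(P_n-P)\{(\Pi g_j-g_j)(T)^\top\mathbf Y\}+\int(\Pi g_j-g_j)^\top(\mathbf F-\Pi\mathbf F).
\]
In $\ell^2$ the second term is $O_P(wn^{-1/2})$ and the third is $O(w^3)$. So up to $o_P(n^{-1/2})$, $\hat\Psi(\vartheta)$ is an average of independent, identically distributed, centred and square integrable elements of $\ell^2$.

The first-order condition is $\nabla\hat\Psi(\hat\vartheta)^*\hat\Psi(\hat\vartheta)=0$. Together with the uniform convergence of $\nabla\hat\Psi$, it gives
\[
\hat\vartheta-\vartheta=-(\mathcal J^*\mathcal J)^{-1}\mathcal J^*\hat\Psi(\vartheta)+o_P(n^{-1/2}).
\]

\emph{The baseline.} With $b$ in place of $\hat b$, the estimator $\hat\Lambda_0$ is the integral of $1/\hat S(\cdot-)$ against the monotone process $t\mapsto P_n(e^{-bZ_T}1\{T\le t\})$. It is asymptotically linear in $\ell^\infty[0,\tau]$ by the functional delta method, as for the Nelson--Aalen estimator \citep[Chapter 20]{vdv}. Its first derivative in the coefficient converges uniformly in $t$ to $-\int_0^t\dot F_{-b}/S$. Its second derivative is $O_P(1)$ uniformly near $b$. A Taylor expansion and the joint central limit theorem for the linear terms complete the proof. \qed

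\begin{thebibliography}{99}

\bibitem[Andersen and Gill(1982)]{ag}
Andersen P.K. and Gill R.D. Cox's regression model for counting processes: a large sample study. \emph{Annals of Statistics}, 10:1100--1120, 1982.

\bibitem[Beran and Hall(1992)]{bh}
Beran R. and Hall P. Estimating coefficient distributions in random coefficient regressions. \emph{Annals of Statistics}, 20:1970--1984, 1992.

\bibitem[Card et~al.(2015)]{card}
Card D., Lee D.S., Pei Z. and Weber A. Inference on causal effects in a generalized regression kink design. \emph{Econometrica}, 83:2453--2483, 2015.

\bibitem[Cox(1972)]{cox}
Cox D.R. Regression models and life-tables. \emph{Journal of the Royal Statistical Society B}, 34:187--220, 1972.

\bibitem[Dai et~al.(2016)]{dai}
Dai J.Y., Zhang X.C., Wang C.-Y. and Kooperberg C. Augmented case-only designs for randomized clinical trials with failure time endpoints. \emph{Biometrics}, 72:30--38, 2016.

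\bibitem[Del Moral(2004)]{dm}
Del Moral P. \emph{Feynman--Kac Formulae}. Springer, 2004.

\bibitem[Gaillac and Gautier(2021)]{gg}
Gaillac C. and Gautier E. Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720, 2021.

\bibitem[Moser(1965)]{moser}
Moser J. On the volume elements on a manifold. \emph{Transactions of the American Mathematical Society}, 120:286--294, 1965.

\bibitem[Nickl and Seizilles(2025)]{ns}
Nickl R. and Seizilles F. Inferring diffusivity from killed diffusion. arXiv:2503.14978, 2025.

\bibitem[Palmowski and Rolski(2002)]{pr}
Palmowski Z. and Rolski T. A technique for exponential change of measure for Markov processes. \emph{Bernoulli}, 8:767--785, 2002.

\bibitem[Prentice(1986)]{prentice}
Prentice R.L. A case-cohort design for epidemiologic cohort studies and disease prevention trials. \emph{Biometrika}, 73:1--11, 1986.

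\bibitem[Price(1970)]{price}
Price G.R. Selection and covariance. \emph{Nature}, 227:520--521, 1970.

\bibitem[Tsiatis and Davidian(2001)]{td}
Tsiatis A.A. and Davidian M. A semiparametric estimator for the proportional hazards model with longitudinal covariates measured with error. \emph{Biometrika}, 88:447--458, 2001.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart A.W. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Vaupel et~al.(1979)]{vms}
Vaupel J.W., Manton K.G. and Stallard E. The impact of heterogeneity in individual frailty on the dynamics of mortality. \emph{Demography}, 16:439--454, 1979.

\bibitem[Wulfsohn and Tsiatis(1997)]{wt}
Wulfsohn M.S. and Tsiatis A.A. A joint model for survival and longitudinal data measured with error. \emph{Biometrics}, 53:330--339, 1997.

\bibitem[Xu and O'Quigley(2000)]{xo}
Xu R. and O'Quigley J. Proportional hazards estimate of the conditional survival function. \emph{Journal of the Royal Statistical Society B}, 62:667--680, 2000.

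\bibitem[Zeng and Cai(2005)]{zc}
Zeng D. and Cai J. Asymptotic results for maximum likelihood estimators in joint analysis of repeated measurements and survival time. \emph{Annals of Statistics}, 33:2132--2163, 2005.

\bibitem[Zhang et~al.(2018)]{zhang}
Zhang X., Zhao X. and Zheng Y. A novel approach to estimate the Cox model with temporal covariates and its application to medical cost data. arXiv:1802.00665, 2018.

\bibitem[Zheng et~al.(2018)]{zheng}
Zheng Y., Zhao X. and Zhang X. A simulation-based approach to estimate joint model of longitudinal and event-time data with many missing longitudinal observations. arXiv:1809.00100, 2018.

\end{thebibliography}
\end{document}
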